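# How easy are easy-to-learn tasks? The minimax price of an unlabeled spurious feature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagarajan, Andreassen and Neyshabur showed that empirical risk minimization (ERM) relies on a spurious feature even in "easy-to-learn" tasks. We determine how much of the resulting failure can be avoided. Suppose the invariant features have margin $D^{-1/2}$, and the spurious feature disagrees with the label on a fraction $q$ of $n$ examples. Once $qn\gg D$, the max-margin classifier has worst-case out-of-distribution error $D/(qn)$, and group labels reduce this to $D/n$. We prove that without group labels the optimal error is $D/n+\sqrt D/(qn)$, up to logarithms, when the invariant margins are of comparable size. So an unlabeled spurious feature is statistically free exactly when the minority fraction exceeds the margin. For arbitrary margins our learner has error at most $D/n+D^{2/3}/(qn)$. If the two kinds of features need not be orthogonal, the gain disappears and max-margin is minimax optimal.

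## 1 Introduction

A classifier trained mostly on cows in meadows and camels in deserts may misjudge a cow on sand. Nagarajan et al. (2021) showed that this happens under very favorable conditions. In their *easy-to-learn tasks*, the invariant features determine the label linearly. The spurious feature takes two values, is conditionally independent of the invariant features, and is orthogonal to them. Gradient descent nevertheless uses it, through a geometric skew and a statistical skew.

They offered these tasks as a test-bed for out-of-distribution (OoD) algorithms and asked whether one approach could handle the different failure mechanisms. Part of their motivation was the finding of Gulrajani & Lopez-Paz (2021) that specialized methods seldom outperform ERM. An analysis of ERM alone cannot say whether the fault lies with ERM or with the data. For that one needs the best error achievable by any learner.

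We find these rates, up to logarithmic factors.

| Learner | Easy-to-learn tasks | Without orthogonality |
|---|---|---|
| Max-margin | $D/(qn)$ | $D/(qn)$ |
| **Best without group labels** | $D/n+\sqrt D/(qn)$ | $D/(qn)$ |
| Best with group labels | $D/n$ | $D/n$ |

The table assumes $qn\ge D\,\mathrm{polylog}\,n$, which is essentially where the max-margin guarantee becomes nontrivial. It takes the ratio of the largest to the smallest invariant margin to be polylogarithmic. The dimension and the invariant distribution are otherwise arbitrary.

**Our contributions.** The first and last rows are elementary baselines. Our results concern the middle row.

1. We give a linear learner that uses one training distribution and no annotations, and improves on the max-margin rate by a factor $\min(1/q,\sqrt D)$. With no restriction on the margins, the factor is at least $\min(1/q,D^{1/3})$.
2. We identify a failure mode that affects every learner without group labels: an invariant feature can impersonate the spurious one. It costs $\sqrt D/(qn)$, which matches our upper bound.
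3. We show that without orthogonality, no such learner improves on the max-margin rate.

## 2 Related Work

**Skews and their remedies.** Chaudhuri et al. (2023) relate the geometric skew to the tails of the data and show when subsampling helps. Behnia et al. (2022) and Lai & Muthukumar (2024) analyze group-weighted training on Gaussian mixtures. Makar et al. (2022) enforce conditional independence using auxiliary labels, and our group-label baseline is in that spirit. All these remedies need group labels.

**Limits of robustness.** The closest minimax result is due to Chatterji et al. (2022). They show that undersampling is optimal in nonparametric classes when the groups barely overlap, and conclude that beating it requires structure. We quantify what the structure of easy-to-learn tasks provides. Wang et al. (2022) and Zhou et al. (2026) recover invariant subspaces from several labeled Gaussian environments. Lin et al. (2022) show that invariance is in general unidentifiable without environment labels. Our lower bounds concern finite samples, in problems that enough data would solve.

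**Techniques.** We use the perceptron, and multiplicative weights over distributions as in Blum et al. (2017). Our tests build on U-statistic tests of means (Chen & Qin, 2010). The exponents $1/2$ and $2/3$, and the birthday argument, are familiar from distribution testing (Batu et al., 2000). Spreading weight over all plausible solutions is an idea from list-decodable regression (Karmalkar et al., 2019). That work needs anti-concentration, which is unavailable here. We replace it with a change of measure in the style of Catoni (2007).

## 3 Easy-to-learn tasks as a learning problem

**Notations.** A task consists of a law for $(x_{\rm inv},y)\in\mathbb R^d\times\{\pm1\}$, a nonzero vector $v$, and a random sign $\sigma$. The input is
$$x=x_{\rm inv}+\sigma y\,v,\qquad \|x\|\le1 .$$
We call $\sigma$ the *group label*. Minority examples have $\sigma=-1$. A bias can be absorbed into a constant coordinate.

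**Constraint A (Fully predictive invariant features).** Some $w^\star$ with $\|w^\star\|^2\le D$ and $w^\star\cdot v=0$ satisfies $1\le y\,w^\star\cdot x_{\rm inv}\le\mathcal M$ almost surely.

**Constraint B (Independent two-valued spurious feature).** The sign $\sigma$ is independent of $(x_{\rm inv},y)$, and $q\le\Pr[\sigma=-1]\le1/2$.

**Constraint C (Orthogonality).** $x_{\rm inv}\cdot v=0$ almost surely.

These are the linear tasks of Nagarajan et al., in an unknown orthonormal basis and with the same spurious correlation in both classes. The largest margin $\mathcal M$ also appears in their bound for statistical skews. Taking $\mathcal M=\sqrt D$ imposes no restriction.

The OoD error of a classifier $h$ is
$$R(h)=\max_{s=\pm1}\Pr[y\,h(x_{\rm inv}+syv)\le0].$$
Up to a factor of two, this bounds the error under every reassignment of the two spurious values. A learner receives $n$ independent examples $(x,y)$ and the parameters $D,\mathcal M,q$. Its *worst-case error* is the least $\varepsilon$ such that $R\le\varepsilon$ with probability at least $3/4$ on every task. The *minimax error* is the infimum over all learners, linear or not.

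**Proposition 1 (informal).** *With or without Constraint C, max-margin has worst-case error $\Theta(D/(qn))$, and the minimax error with group labels is $\Theta(D/n)$.*

## 4 The price of missing group labels

**Theorem 1 (informal).** *Without group labels, the minimax error $\mathcal E$ on easy-to-learn tasks satisfies*
$$\Omega\Big(\frac Dn+\frac{\sqrt D}{qn}\Big)\le\mathcal E\le\tilde O\Big(\frac Dn+\frac{\min(\mathcal M\sqrt D,\;D^{2/3})}{qn}\Big).$$

For polylogarithmic $\mathcal M$, group labels therefore change the rate exactly when $q\ll D^{-1/2}$.

**Failure due to impersonation.** Suppose two binary features each agree with the label with probability $1-q$. One is spurious. The other is invariant, and is needed on a rare set of hard examples. Whenever it disagrees with the label on a hard example, one of about $D$ special features corrects it. These special features look like noise until one of them repeats, which takes about $\sqrt D$ such examples. Until then the learner cannot tell which binary feature to trust.

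**Why this is the only obstruction.** Our learner has three parts.

1. It builds polynomially many candidate group annotators, one of which is essentially exact. Exponentially many partitions of the sample can look valid, so consistency with the sample does not suffice.
2. Each candidate turns its plentiful majority examples into synthetic minority examples. One perceptron is trained on the synthetic data of all candidates.
3. Real minority examples are used to audit the synthetic updates. An audit is a two-sample test, and testing needs about $\sqrt D$ hard examples where learning needs $D$.

The learner never decides which candidate is right. It satisfies all that pass their audits.

## 5 When ERM cannot be improved

Nagarajan et al. also describe a failure of ERM caused by non-orthogonal features. At the level of rates, this failure is shared by every learner without group labels.

**Theorem 2 (informal).** *Under Constraints A and B alone, the minimax error without group labels is $\tilde\Theta(D/(qn))$. Max-margin attains it.*

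Without orthogonality, the common examples can be distributed so that the two groups add up to one fixed Gaussian. They then reveal nothing about $v$, which must be learned from examples that are both hard and in the minority.

## 6 Conclusions and future work

On easy-to-learn tasks, much of the worst-case error of ERM can be removed without annotations. The part that remains comes from ambiguity about which feature is spurious.

Three questions are left open.

- For unrestricted $\mathcal M$, we locate the exponent of $D$ in the second term only between $1/2$ and $2/3$.
- We do not treat the range $qn\ll D$.
- Building the list takes exponential time when the basis is unknown. If the spurious feature is one of $d\le n^4$ coordinates, the signed coordinates serve as the list and the learner runs in polynomial time. The lower bound of Theorem 1 already holds in that case.

## References

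- Batu, Fortnow, Rubinfeld, Smith, White (2000). Testing that distributions are close. FOCS.
- Behnia, Wang, Thrampoulidis (2022). On how to avoid exacerbating spurious correlations when models are overparameterized. arXiv:2206.12739.
- Blum, Haghtalab, Procaccia, Qiao (2017). Collaborative PAC learning. NeurIPS.
- Catoni (2007). *PAC-Bayesian Supervised Classification.* IMS.
- Chatterji, Haque, Hashimoto (2022). Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094.
- Chaudhuri, Ahuja, Arjovsky, Lopez-Paz (2023). Why does throwing away data improve worst-group error? arXiv:2205.11672.
- Chen, Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. Ann. Statist.
- Ehrenfeucht, Haussler, Kearns, Valiant (1989). A general lower bound on the number of examples needed for learning. Inf. Comput.
- Gulrajani, Lopez-Paz (2021). In search of lost domain generalization. ICLR.
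- Karmalkar, Klivans, Kothari (2019). List-decodable linear regression. arXiv:1905.05679.
- Lai, Muthukumar (2024). Sharp analysis of out-of-distribution error for "importance-weighted" estimators in the overparameterized regime. arXiv:2405.06546.
- Lin, Zhu, Tan, Cui (2022). ZIN: When and how to learn invariance without environment partition? arXiv:2203.05818.
- Makar et al. (2022). Causally motivated shortcut removal using auxiliary labels. arXiv:2105.06422.
- Nagarajan, Andreassen, Neyshabur (2021). Understanding the failure modes of out-of-distribution generalization. ICLR.
- Tropp (2015). An introduction to matrix concentration inequalities. Found. Trends Mach. Learn.
- Vapnik (1998). *Statistical Learning Theory.* Wiley.
- Wang, Si, Li, Zhao (2022). Provable domain generalization via invariant-feature subspace recovery. arXiv:2201.12919.
- Zhang (2002). Covering number bounds of certain regularized linear function classes. JMLR.
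- Zhou et al. (2026). Is spurious correlation removal always learnable? arXiv:2606.12930.

## A Proofs

**Theorem 3 (full form of Proposition 1 and Theorems 1 and 2).** *There are absolute constants $c,C>0$ such that the following hold whenever $D\ge C$, $\mathcal M\ge3$, $q\le1/2$, $n\ge C$ and $qn\ge D\log^Cn$.*

*(a) With or without Constraint C, the minimax error with group labels is $\Theta(D/n)$, and the worst-case error of max-margin is $\Theta(D/(qn))$.*

*(b) Let $G=\min(\mathcal M\sqrt D,D^{2/3})$. Under Constraints A–C, the minimax error without group labels satisfies*
$$c\Big(\frac Dn+\frac{\sqrt D}{qn}\Big)\le\mathcal E\le\Big(\frac Dn+\frac G{qn}\Big)\log^Cn .$$
*The upper bound is attained by a learner that outputs a linear classifier.*

*(c) Under Constraints A and B, with $\mathcal M\ge C\log n$, the minimax error without group labels is at least $cD/(qn\log^4n)$.*

**Conventions.** Put $L=C_0\log n$ for a large absolute constant $C_0$. We choose $C$ afterwards, so that $qn/D$ exceeds every fixed power of $L$ that arises. The notation $\tilde O$ hides powers of $L$, and sample sizes are rounded up. We may assume $\mathcal M\le\sqrt D$. We work with
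$$z=yx=z_0+\sigma v,\qquad z_0=yx_{\rm inv}.$$
When a construction specifies only the law of $z$, the label $y$ is an independent uniform sign. All lower bounds use $\Pr[\sigma=-1]=q$.

### A.1 The baselines: proof of (a)

**Upper bounds.** The leave-one-out bound (Vapnik, 1998, Ch. 10) says that max-margin has expected in-distribution error at most $D/(n+1)$. Its OoD error is at most $1/q$ times its in-distribution error. Markov's inequality gives the claim.

With group labels, estimate $v$ on half the sample by half the difference of the group means of $z$. With probability at least $0.9$, $\|\hat v-v\|\le1/(100\sqrt D)$. Each remaining majority example $z$ gives two points $z$ and $z-2\hat v$, of norm at most $3$ and $w^\star$-margin at least $0.9$.

Start from $w=0$. For each pair in turn, add to $w$ one of its points $X$ with $w\cdot X\le1$, if there is one. After $U$ updates, $0.9U\le w^\star\cdot w\le\sqrt{11UD}$. Hence $U\le14D$ and $|2w\cdot(\hat v-v)|<1$ throughout. Every error on $z_0\pm v$ thus triggers an update. There are $\Omega(n)$ pairs with high probability, so a uniformly random iterate has expected OoD error $O(D/n)$.

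**Lower bounds.** Let $r=\lfloor D/2\rfloor-1$ and $v=e_{r+1}/\sqrt2$. Let $(x_{\rm inv},y)=(e_i/\sqrt2,\theta_i)$ for $0\le i\le r$, where the $\theta_i$ are random signs. Each $i\ge1$ has probability $\pi$, and $i=0$ takes the remaining mass.

First take $\pi=1/(10n)$, as in Ehrenfeucht et al. (1989). With probability at least $0.8$, half of the indices are unseen. On each of them the error, averaged over the two groups, has mean at least $1/2$, independently across indices. Hoeffding's inequality gives $R=\Omega(D/n)$ with probability above $1/2$, for every learner.

For max-margin we may now assume $q\le10^{-4}$. Take $\pi=1/(100qn)$. By Markov's inequality, with probability at least $0.8$ at least $14r/15$ indices are seen, and seen only in the majority. Put $s=w\cdot v$ and optimize the other coordinates of $w$. Each such index contributes $(1-s)_+^2$ to $\|w\|^2/2$. Every other index contributes a function of $s$ with right derivative at most $3$ on $s\le1/2$. The objective therefore has right derivative at most
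$$1+3(r/15+1)-14r/15<0$$
there, so its minimizer has $s>1/2$. The minority margin on the majority-only indices is then $(1-s)_+-s<0$, and $R=\Omega(D/(qn))$. ∎

### A.2 Impersonation: the lower bound in (b)

The term $D/n$ follows from (a). For the other term let $r=\lfloor D/13\rfloor$ and $\alpha=\sqrt r/(2qn)$. Take basis vectors $e_0,e_1,e_2$ and a pool of $n^3$ further basis vectors. Let $\mathcal S$ consist of $r$ random pool vectors with random signs. Set
$$z=(\sigma_1e_1+\sigma_2e_2+\xi)/\sqrt3,$$
where $\sigma_1,\sigma_2$ are independent and equal $-1$ with probability $q$. Independently, an example is *hard* with probability $\alpha$. Other examples have $\xi=e_0$.

In world 1, a hard example with $\sigma_2=-1$ has $\xi$ uniform on $\mathcal S$. One with $\sigma_2=1$ has $\xi$ uniform on the signed pool vectors outside $\pm\mathcal S$. This is a valid task, with $\sigma=\sigma_1$, $v=e_1/\sqrt3$ and
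$$w^\star=\sqrt3\Big(2e_0+e_2+2\sum_{f\in\mathcal S}f\Big).$$
Indeed, all margins are $1$ or $3$, and $\|w^\star\|^2=15+12r\le D$. World 2 exchanges the indices 1 and 2.

Define a reference law in which all hard examples have independent $\xi$, uniform on the signed pool. Average either world over $\mathcal S$. Given the signs and hardness indicators, and given that no pool coordinate repeats, the sample has the same law as under the reference. The total variation distance is therefore at most $(n\alpha q)^2/(2r)+O(1/n)<1/6$.

For $\xi$ uniform on the signed pool, let $a_1(h)$ be the error of $h$ on $z=(-e_1+e_2+\xi)/\sqrt3$. Let $a_2(h)$ be its error on $z=(e_1-e_2+\xi)/\sqrt3$. The substitution $(y,\xi)\mapsto(-y,-\xi)$ shows that these involve the same inputs with opposite labels, so $a_1+a_2\ge1$.

Hence, for some $b$, the learner's output has $a_b\ge1/2$ with reference probability at least $1/2$. The same event has probability at least $1/3$ in world $b$, for some $\mathcal S$. On it,
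$$R\ge\alpha(1-q)(1/2-r/n^3)\ge\alpha/5 .\qquad∎$$

### A.3 A short list of annotators

**Lemma 1.** *Let $1\le D_1=O(D)$ be given. From $n/2$ examples one can construct at most $n^5$ functions $g:\mathbb R^d\to\{\pm1\}$ with the following property. If $\|v\|^2\ge1/D_1$, then with probability at least $0.99$ one of them satisfies $\Pr_z[g(z)\ne\sigma]\le n^{-2}$.*

*Proof.* Let $N=\lfloor n/4\rfloor$ and $B=\|v\|$. For $i\le N$, form
$$\zeta_i=(z_{2i-1}-z_{2i})/2=\xi_i+\tau_iv,\qquad \xi_i\perp v .$$
The $\tau_i\in\{0,\pm1\}$ are independent and symmetric, and are independent of the $\xi_i$. Also $\rho=\Pr[\tau_i\ne0]\in[q,1/2]$. We condition on the $\xi_i$ and aim to list the vector $\tau$.

Let $K$ and $K_0$ be the Gram matrices of the $\zeta_i$ and the $\xi_i$. Constraint C gives $K=K_0+B^2\tau\tau^\top$. Put $A=(I+K)^{-1}$ and $A_0=(I+K_0)^{-1}$. For $\Delta\in\mathbb R^N$ define
$$a(\Delta)=\Delta^\top A\Delta,\quad t(\Delta)=\Delta^\top A_0\Delta,\quad c(\Delta)=\Delta^\top A_0\tau,\quad \beta(\Delta)=\frac{c(\Delta)}{s+B^{-2}},$$
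where $s=t(\tau)$. Of these, only $a$ is observable. The Sherman–Morrison formula gives
$$a(\Delta)=t-\beta c=t(\Delta-\beta\tau)+\beta^2B^{-2},\qquad \frac{\Delta^\top A\tau}{a(\tau)}=\frac cs,\qquad a(\tau)\le B^{-2}\le D_1.\tag{1}$$

**Step 1: counting.** Let $H\in\{A,A_0\}$. The set $\{\Delta:\Delta^\top H\Delta\le r\}$ has an $\ell_\infty$-cover of radius $b$ and size at most $(2N+1)^{2r/b^2}$, depending only on $H$.

This is the argument of Zhang (2002). Write $\Delta_i=\alpha\cdot\phi_i$, where the $\phi_i$ are the columns of $H^{-1/2}$. Then $\|\phi_i\|^2\le2$ and $\|\alpha\|^2\le r$. Start from $\alpha'=0$. While some $|(\alpha-\alpha')\cdot\phi_i|>b$, add $\pm b\phi_i/2$ to $\alpha'$. Each step lowers $\|\alpha-\alpha'\|^2$ by at least $b^2/2$, and counting the possible step sequences gives the cover.

The same representation shows that nonzero integer vectors have $\Delta^\top H\Delta\ge1/2$. Taking $b=1/3$, at most $e^{Lr/4}$ integer vectors have $\Delta^\top H\Delta\le r$. Therefore
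$$\sum_{\Delta\in\mathbb Z^N\setminus\{0\}}e^{-L\Delta^\top H\Delta/2}\le2e^{-L/8}\le1/n.\tag{2}$$

**Step 2: three events.** With probability $1-O(1/L)$, the following all hold.

- **(E1)** $\|\tau\|^2\ge s\ge\rho N/4$.
- **(E2)** $|c(\Delta)|\le L\,t(\Delta)$ for every $\Delta\in\mathbb Z^N$.
- **(E3)** If $\Delta\in\mathbb Z^N$, $\beta\in\mathbb R$ and $t(\Delta-\beta\tau)\le D_1$, then $\beta$ is within $1/(4L)$ of an integer.

For (E1), we have $A_0\preceq I$, $\mathbb Es=\rho\operatorname{tr}A_0\ge\rho N/2$ and $\operatorname{Var}s\le\rho\|A_0\|_F^2\le\rho N$. Apply Chebyshev's inequality.

For (E2), Hoeffding's inequality and $\|A_0\Delta\|^2\le t(\Delta)$ bound each failure probability by $2e^{-L^2t(\Delta)/2}$. Sum these using (2).

If (E3) fails, take a cover point within $1/(10L)$ of $\Delta-\beta\tau$. Its coordinates farther than $1/(10L)$ from $\mathbb Z$ are exactly the support of $\tau$. This allows $e^{O(L^3D_1)}$ supports, each of probability at most $(1-\rho)^N\le e^{-qN}$.

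By (1) and (E2), every integer vector satisfies
$$|\beta(\Delta)|\le1/(2L)\ \Longrightarrow\ t(\Delta)\le2a(\Delta).\tag{3}$$

**Step 3: isolated vectors.** Let $U=\{\Delta\in\{0,\pm1\}^N:\|\Delta\|^2\ge qN/4\}$ and $\kappa=8L/(qN)$. Call $u\in U$ *isolated* if
$$|\Delta^\top Au|\le\kappa\,a(\Delta)a(u)\quad\text{for all }\Delta\in U\setminus\{\pm u\}\text{ with }a(\Delta)\le a(u).$$

We claim that $\tau$ is isolated. It lies in $U$ by (E1). Take $\Delta$ as in the definition. By (1) and (E3), $\beta(\Delta)$ is within $1/(4L)$ of some $m\in\{0,\pm1\}$. Put $\Delta'=\Delta-m\tau\neq0$. Since $|\beta(\tau)-1|\le D_1/s$, we have $|\beta(\Delta')|\le1/(2L)$. Then (1), (E1), (E2) and (3) give
$$|\Delta'^\top A\tau|\le\kappa\,a(\Delta')a(\tau).$$
If $m\ne0$, this yields $a(\Delta)\ge a(\tau)+(1-2\kappa D_1)a(\Delta')>a(\tau)$, a contradiction. So $m=0$, and the claim follows.

Let $D_2=20D_1$. Say that $\Delta$ *points to* $u$ if $a(\Delta)\le D_2$ and $|\Delta^\top Au|\ge a(u)/(2L)$.

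Each $\Delta$ points to at most $n$ isolated vectors. To see this, take $k$ of them, no two opposite, with signs chosen so that $\Delta^\top Au>0$. In the inner product given by $A$, the vectors $u/a(u)$ have squared norms at most $2$ and pairwise products at most $\kappa$. Cauchy–Schwarz, applied to $\Delta$ and their sum, gives
$$k^2/(4L^2)\le D_2(2k+\kappa k^2).$$
Since $\kappa D_2\le1/(8L^2)$, we get $k\le16L^2D_2\le n/2$.

**Step 4: a maximally spread distribution.** Write $\hat\Delta=\Delta/\|\Delta\|$. For a distribution $\mu$ on $U$, let $C_\mu=\mathbb E_\mu\hat\Delta\hat\Delta^\top$ and
$$F_\Lambda(\mu)=\Lambda\|C_\mu\|_F^2+\mathbb E_\mu[La(\Delta)+\log\mu(\Delta)].$$
By (2) and Gibbs' inequality, $F_\Lambda(\mu)\ge\Lambda\|C_\mu\|_F^2+\frac L2\mathbb E_\mu a$.

The minimum $f(\Lambda)$ satisfies $f(2\Lambda)\le2f(\Lambda)$ and $f(\Lambda)\ge\Lambda/N$. The point mass at $\tau$ shows $f(1)\le1+LD_1$. Choose the least $\Lambda\in\{1,2,4,\dots\}$ with $f(\Lambda)\ge2LD_1$. Then $f(\Lambda)\le4LD_1$ and $\Lambda\le n^2$.

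Let $\mu$ be the minimizer. It is unique and has full support, so for some $\nu$,
$$\log\mu(\Delta)+La(\Delta)+2\Lambda\hat\Delta^\top C_\mu\hat\Delta=\nu\qquad\text{for all }\Delta\in U.\tag{4}$$
Averaging under $\mu$ gives $\nu=f(\Lambda)+\Lambda\|C_\mu\|_F^2$. Thus
$$\max(2LD_1,\,2\Lambda\|C_\mu\|_F^2)\le\nu\le8LD_1 .$$
By (4) and (2), $\mu(a>D_2)\le e^{\nu-LD_2/2}\le n^{-4}$. Evaluating (4) at $\tau$ gives $2\Lambda\hat\tau^\top C_\mu\hat\tau\ge\nu/2\ge\Lambda\|C_\mu\|_F^2$.

Next, $\mathbb E_\mu a\le8D_1$ implies $\operatorname{tr}(AC_\mu)\le32D_1/(qN)$. So at least half of the unit trace of $C_\mu$ lies on the eigenvectors of $K$ with eigenvalue at least $qN/(128D_1)$. Since $\operatorname{tr}K\le N$, there are at most $128D_1/q$ of these. Hence $\|C_\mu\|_F^2\ge q/(512D_1)$, and
$$\hat\tau^\top C_\mu\hat\tau\ge q/(1024D_1).\tag{5}$$

**Step 5: $\mu$ gives mass more than $n^{-4}$ to vectors that point to $\tau$.** Suppose not. We show that $\mu$ is then nearly independent of $\tau$, which contradicts (5).

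By (1) and (3), $t\le2D_2$ outside a set of $\mu$-mass $2n^{-4}$. Let $\mu_0$ minimize $F_\Lambda$ with $a$ replaced by $t$. For each fixed $\Lambda$, it does not depend on $\tau$. Subtract its optimality condition from (4) and integrate against $\mu-\mu_0$:
$$\mathrm{KL}(\mu\|\mu_0)+\mathrm{KL}(\mu_0\|\mu)+2\Lambda\|C_\mu-C_{\mu_0}\|_F^2=L(\mathbb E_\mu-\mathbb E_{\mu_0})[t-a].$$
Put $Z(\Delta)=c(\Delta)^2/t(\Delta)+(\hat\Delta\cdot\tau)^2$. Since $0\le t-a\le\min(c^2/s,N)$ on $U$,
$$\mathrm{KL}(\mu\|\mu_0)\le\frac{2LD_2}s\,\mathbb E_\mu Z+2Ln^{-3}\le\frac1{16}\mathbb E_\mu Z+\rho.\tag{6}$$

Both summands of $Z$ have the form $(b\cdot\tau)^2$, where $\|b\|\le1$ and $b$ does not depend on $\tau$. Given the support of $\tau$, the sum $b\cdot\tau$ is a Rademacher sum of variance $V\le1$, and $\mathbb EV\le\rho$. Thus
$$\mathbb Ee^{(b\cdot\tau)^2/4}\le\mathbb E(1-V/2)^{-1/2}\le1+\rho .$$
By Cauchy–Schwarz, $\mathbb E_\tau e^{Z/8}\le1+\rho$. Apply Markov's inequality to $\mathbb E_{\mu_0}e^{Z/8}-1\ge0$, with a union bound over the at most $L$ possible values of $\Lambda$. With probability at least $1-1/L$, we get $\mathbb E_{\mu_0}e^{Z/8}\le1+L^2\rho$.

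The Donsker–Varadhan inequality now gives $\mathbb E_\mu Z/8\le\mathrm{KL}(\mu\|\mu_0)+L^2\rho$. With (6), $\mathbb E_\mu Z\le32L^2\rho$. By (E1), $\hat\tau^\top C_\mu\hat\tau\le128L^2/N$, contradicting (5).

**Step 6: the list.** Keep every isolated $u$ such that $\mu(\Delta\text{ points to }u)>n^{-4}$. By Step 3 there are at most $n^5$ of them, and by Step 5 they include $\tau$. For each, output the ridge classifier
$$g_u(z)=\operatorname{sign}\sum_i(Au)_i\,\zeta_i\cdot z .$$
Let $\Xi$ have rows $\xi_i$. For $u=\tau$, the sum is a positive multiple of $\tau^\top A_0\Xi z_0+\sigma B^2s$. On (E1), $B^2s>L$. Since $\|A_0\Xi z_0\|\le1$, the first term exceeds $L$ in absolute value with probability at most $2e^{-L^2/2}$, for each $z_0$. Averaging over $z_0$ and applying Markov's inequality completes the proof. ∎

### A.4 Auditing with few real examples

We use a standard covariance bound. Take $m\le n$ i.i.d. vectors in the unit ball, with second-moment matrix $S$ and empirical version $\hat S$. With probability at least $1-n^{-10}$,
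$$S\preceq2\hat S+(L/m)I,\qquad\hat S\preceq2S+(L/m)I.\tag{7}$$
This follows from the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.3.1) after whitening by $S+\lambda I$ with $\lambda=L/m$. The centered summands have norm at most $1/\lambda$. Their total variance has norm at most $m/\lambda$ and trace at most $m/\lambda^2$. So their sum has norm at most $m/2$, except with probability $O(1+1/\lambda)e^{-L/10}$.

**Lemma 2.** *Let $F,\tilde F$ be distributions on the ball of radius $4$, let $\delta=\mathbb E_FY-\mathbb E_{\tilde F}Y$, and let $L^{-2}\le\omega\le\mathcal M$. There are tests that, with probability at least $1-n^{-10}$, accept if $F=\tilde F$ and reject if some $u$ satisfies*
$$\|u\|^2\le2D,\qquad \mathbb E_F(u\cdot Y)^2,\ \mathbb E_{\tilde F}(u\cdot Y)^2\le25\mathcal M^2,\qquad u\cdot\delta\ge\mathbb E_F|u\cdot Y|+\omega .$$
*Test (i) uses $\tilde O(\mathcal M\sqrt D/\omega^2)$ draws from each distribution, and $\tilde O(D/\mathcal M^2)$ more from $\tilde F$. Test (ii) uses $\tilde O((D/\omega^2)^{2/3})$ draws from each.*

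*Proof.* Success probability $2/3$ suffices, since we can take a majority of $O(L)$ runs. Rescale to the unit ball, which changes only constants. Let $S,\tilde S$ be the two second-moment matrices.

**Test (i).** Put $\lambda=\mathcal M^2/D$ and $m=L\mathcal M\sqrt D/\omega^2\ge L/\sqrt\lambda$. Let $\Sigma$ be $\lambda I$ plus the empirical second moments of $m$ draws from $F$ and of $L/\lambda$ draws from $\tilde F$. By (7), with probability at least $0.99$,
$$\tilde S\preceq2\Sigma,\qquad S\preceq3\lambda^{-1/2}\Sigma .$$
Under the alternative, Markov's inequality also gives $u^\top\Sigma u=O(\mathcal M^2)$ with probability at least $0.99$.

Condition on $\Sigma$. Let $W_1,\dots,W_m,W_1',\dots,W'_m$ be fresh copies of $W=\Sigma^{-1/2}(Y-\tilde Y)$, where $Y\sim F$ and $\tilde Y\sim\tilde F$. Put $\Gamma=\mathbb EWW^\top$. Then $\|W\|^2\le4/\lambda$ and $\|\Gamma\|=O(\lambda^{-1/2})$.

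Let $\hat Q$ and $\hat V$ be the averages of $W_i\cdot W_j'$ and $(W_i\cdot W_j')^2$ over all $m^2$ pairs. Their means are $Q=\delta^\top\Sigma^{-1}\delta$ and $V=\|\Gamma\|_F^2$. Only pairs sharing an index are correlated, so
$$\operatorname{Var}\hat Q\le\frac V{m^2}+\frac{2Q\sqrt V}m,\qquad \operatorname{Var}\hat V\le\frac{16V}{\lambda^2m^2}+\frac{8\|\Gamma\|V}{\lambda m}=O(V/\lambda).$$

Accept if $\hat V\le C_1/\lambda$ and $\hat Q\le C_1/(m\sqrt\lambda)$, for a large constant $C_1$. If $F=\tilde F$, then $Q=0$ and $V\le\|\Gamma\|\operatorname{tr}\Gamma\le32/\lambda$. The test then accepts with probability at least $0.9$.

In general, both statistics lie within ten standard deviations of their means with probability at least $0.98$. On this event, acceptance forces first $V=O(1/\lambda)$ and then $Q=O(1/(m\sqrt\lambda))$. Hence $(u\cdot\delta)^2\le Q\,u^\top\Sigma u=O(\omega^2/L)$, which excludes the alternative.

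**Test (ii).** Put $m=L(D/\omega^2)^{2/3}$ and $\lambda=L/m$. Draw $Y_1,\dots,Y_m\sim F$ and set $\Sigma=\lambda I+\frac1m\sum_iY_iY_i^\top$. Reject unless the empirical second moment of $m$ draws from $\tilde F$ is at most $4\Sigma$. On the events (7), this check passes when $F=\tilde F$. Whenever it passes, $S+\tilde S\preceq11\Sigma$.

Let $\theta=\Sigma^{-1}\delta$ and $Q=\delta\cdot\theta$. Let $\hat\delta,\hat\delta'$ be independent differences of empirical means, each using $m$ fresh draws from both distributions. Their covariance is at most $11\Sigma/m$ and has trace at most $2/m$. Therefore:

- $Y_i^\top\Sigma^{-1}\hat\delta$ has mean $Y_i\cdot\theta$ and variance at most $11/L$.
- $\hat\delta^\top\Sigma^{-1}\hat\delta'$ has mean $Q$ and variance at most $22(Q+1)/m$.

Take medians of $O(L)$ repetitions. With probability at least $0.99$, all $m+1$ medians are within two standard deviations of the means. Accept if the first $m$ are at most $1/8$ in absolute value and the last is at most $10/\sqrt m$.

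On these events the test accepts when $F=\tilde F$. Acceptance implies $|Y_i\cdot\theta|\le1/4$ and $Q=O(m^{-1/2})$. Since $\lambda\|\theta\|^2\le Q$,
$$u\cdot\delta=\lambda\,u\cdot\theta+\frac1m\sum_i(u\cdot Y_i)(Y_i\cdot\theta)\le O\big(\sqrt{DL}\,m^{-3/4}\big)+\frac1{4m}\sum_i|u\cdot Y_i| .$$
The first term on the right is below $\omega$. By Markov's inequality, the second is at most $\mathbb E_F|u\cdot Y|$ with probability at least $3/4$. So the alternative is rejected with probability at least $2/3$. ∎

### A.5 The learner: the upper bound in (b)

Let $\varepsilon=\frac12(D/n+G/(qn))\log^Cn$, and assume $\varepsilon<1$. Fix $\eta=10^{-4}$ and a power of two $T\in[D/\eta^2,2D/\eta^2]$. Apply Lemma 1 with $D_1=44T$, and condition on its output.

For the analysis, replace the nearly correct annotator, if there is one, by the *true candidate* $\operatorname{sign}(v\cdot z)$. This alters the run on the remaining examples with probability at most $1/n$. We describe the learner on an unlimited stream of fresh examples and count them at the end.

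**Step 1: screening.** Use $O(L/q)$ examples to discard candidates whose empirical frequency of $-1$ is below $q/2$, or whose frequency of $+1$ is below $1/4$. The survivors have $\Pr[g=-1]\ge q/4$ and $\Pr[g=1]\ge1/8$. For a survivor, let $P^\pm$ be the law of $z$ given $g(z)=\pm1$, with mean $m^\pm$.

Draw $440TL$ pairs from each of $P^+$ and $P^-$. Let $\Pi$ be the projection orthogonal to all the within-pair differences. By (7),
$$\operatorname{Var}_{P^\pm}(w\cdot\Pi z)\le\|w\|^2/(220T)\quad\text{for all }w.\tag{8}$$
For the true candidate, Constraint C gives $\Pi v=v$.

Estimate $m^--m^+$ to accuracy $D^{-1/2}$ from $O(DL)$ further draws. Discard the candidate if $I-\Pi$ maps the estimate to a vector longer than $D^{-1/2}$. The survivors satisfy
$$|w^\star\cdot\Pi(m^--m^+)|\le\mathcal M+2.\tag{9}$$
By standard concentration and a union bound, all these statements hold with probability at least $1-1/n$, and the true candidate survives. Condition on this.

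**Step 2: batches.** Let $J=\lceil1/\varepsilon\rceil$. Each candidate defines two kinds of batch. All draws below are independent, and superscripts indicate $P^\pm$.

- A *synthetic batch* is $(z_i^++\tilde o)_{i\le J}$, where $\tilde o=\Pi(z^--z^+)$.
- A *real batch* is $(z_i^-+o)_{i\le J}$, where $o=\Pi(z^+-z'^+)$.

For the true candidate the two batches have exactly the same law. Both consist of $J$ copies of $z_0-v$, shifted by one independent copy of $\Pi(z_0-z_0')$. Add a *trivial candidate*, whose batches of both kinds are $J$ plain draws of $z$.

Given $w$, a batch returns $Y=(X,\iota)$. Here $X$ is its first point with $w\cdot X\le1$, and $\iota=1$. If there is no such point, $Y=0$. Note that $\|X\|\le3$. Put $u=(w^\star,-1/2)$.

Every candidate's $P^-$ is supported on $\{w^\star\cdot z\ge1\}$. So a real batch has $u\cdot Y\ge-|w^\star\cdot o|$, and (8) gives $\mathbb E|w^\star\cdot o|\le\eta$. Together with (9), this shows that for every candidate and every $w$,
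$$\mathbb E_{\rm real}|u\cdot Y|\le\mathbb E_{\rm real}[u\cdot Y]+2\eta,\qquad \mathbb E_{\rm real}(u\cdot Y)^2,\ \mathbb E_{\rm syn}(u\cdot Y)^2\le25\mathcal M^2.\tag{10}$$

**Step 3: training.** Run $\lceil L/\eta\rceil$ epochs. Each starts with $w_1=0$, all candidates active, and probability weights $\pi_j$ on the candidates. The weights are uniform in the first epoch.

At step $t=1,\dots,T$, each active candidate $j$ draws a synthetic batch and returns $(X_{j,t},\iota_{j,t})$ for $w_t$. Inactive candidates return zero. Update
$$w_{t+1}=w_t+\sum_j\pi_jX_{j,t}.$$
The increment has norm at most $3$ and inner product at most $1$ with $w_t$. So all iterates satisfy $\|w\|^2\le11T$.

Let $\ell^*$ be the least integer with $2^{\ell^*}\ge5\mathcal M/\eta$. For each $0\le\ell\le\ell^*$, split the epoch into $2^\ell$ equal intervals. When such an interval ends, audit every active candidate using Lemma 2 with $\omega_\ell=\eta2^\ell/L$. Here $F$ and $\tilde F$ are the laws of its real and synthetic returns for a uniformly random iterate from that interval. Use test (i) if $G=\mathcal M\sqrt D$, and test (ii) otherwise. A rejected candidate becomes inactive for the rest of the epoch.

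After the epoch, put $r_j=\frac1T\sum_t\iota_{j,t}$, multiply $\pi_j$ by $e^{r_j}$, and renormalize. Finally, output an iterate $\hat w$ chosen uniformly from all steps of all epochs.

**Step 4: false candidates do little harm.** Fix an epoch and condition on the past. Let $d_{j,t}=\mathbb E_{\rm syn}[u\cdot Y\mid w_t]$ for candidate $j$. By (10), if the average of $d_{j,t}$ over a level-$\ell$ interval is below $-2\eta-\omega_\ell$, the alternative of Lemma 2 holds. All audits are correct with probability at least $1-n^{-3}$.

On that event, consider the period during which $j$ is active. Its last interval of level $\ell^*$ contributes at least $-5\mathcal MT2^{-\ell^*}\ge-\eta T$ to $\sum_td_{j,t}$. The rest is a disjoint union of at most $L$ intervals that passed their audits. Each such interval $I$ contributes at least $-2\eta|I|-\eta T/L$. The total is at least $-4\eta T$. Including the failure event, its expectation is at least $-5\eta T$.

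Now $w^\star\cdot X=u\cdot Y+\iota/2$, and whether a candidate is active at step $t$ is determined before that step. Hence
$$4\eta T\ge\sqrt{11TD}\ge\mathbb E[w^\star\cdot w_{T+1}]\ge-5\eta T+\frac T2\,\mathbb E\sum_j\pi_jr_j .$$
So $\mathbb E\sum_j\pi_jr_j\le18\eta$ in every epoch.

There are at most $e^L$ candidates, and $e^r\le1+2r$ on $[0,1]$. Comparing one unnormalized weight with the total weight gives, for every $j$,
$$\sum_{\rm epochs}r_j\le L+2\sum_{\rm epochs}\sum_i\pi_ir_i .$$
The expected average of $r_j$ over epochs is therefore at most $37\eta$.

**Step 5: the OoD error.** Let $p_j(w)$ be the probability that a synthetic batch of candidate $j$ returns $\iota=1$. The trivial and true candidates stay active, except with probability $n^{-3}$. For each of them $\mathbb Ep_j(\hat w)\le38\eta$. So $p_j(\hat w)<1/2$ for both, with probability at least $1-152\eta$.

For the trivial candidate this implies $\Pr[\hat w\cdot z\le1]\le\varepsilon$. Hence $\Pr[\hat w\cdot(z_0+v)\le1]\le2\varepsilon$, which bounds the majority error. For the minority there are two cases.

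- If $\|v\|^2<1/(44T)$, then $|2\hat w\cdot v|\le1$. The minority error is at most $2\varepsilon$, and the true candidate is not needed.
- Otherwise Lemma 1 supplies the true candidate. By (8) and Chebyshev's inequality, its common shift changes $\hat w\cdot z$ by more than $1$ with probability at most $0.1$. A minority error above $\varepsilon$ would then give $p_j(\hat w)\ge0.9(1-1/e)>1/2$, a contradiction.

Thus $R(\hat w)\le2\varepsilon$.

**Step 6: the sample size.** The candidates share the stream. For each request, read fresh examples until every candidate has received its draw. Each candidate's draws have the correct conditional laws, and no independence between candidates was used above.

Except with probability $1/n$, every request from $P^-$ costs $\tilde O(1/q)$ examples and every request from $P^+$ costs $\tilde O(1)$. A synthetic batch thus costs $\tilde O(1/q+1/\varepsilon)$, and a real batch costs $\tilde O(1/(q\varepsilon))$.

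Both $\sum_\ell2^\ell\omega_\ell^{-2}$ and $\sum_\ell2^\ell\omega_\ell^{-4/3}$ are $\tilde O(1)$, and there are $O(\mathcal M)$ audits per epoch. The learner therefore uses $\tilde O(G)$ real batches and $\tilde O(D)$ synthetic ones. Including screening, the number of examples is
$$\tilde O\Big(\frac Dq+\frac D\varepsilon+\frac G{q\varepsilon}\Big)\le\frac n2 .$$
The total failure probability is below $0.1$. ∎

### A.6 Without orthogonality: proof of (c)

Let $r=\lfloor D/L^2\rfloor$. We may assume $q\le1/4$ and $r\ge L$, since otherwise the lower bound in (b) suffices.

Work in $\mathbb R^r\oplus\mathbb Re\oplus\mathbb Re_0$, and rescale at the end. Draw $\theta\sim\mathcal N(0,(L/r)I_r)$. Except with probability $1/n$, $\|\theta\|^2\in[L/2,2L]$. A minority point will be a majority point plus $\Delta=\theta-\sqrt L\,e$, so that $v=-\Delta/2$.

With probability $\alpha=r/(10^4L^2qn)$, a majority point is *hard* and equals $\sqrt L\,e+g$, where $g\sim\mathcal N(0,I_r)$. Its minority version is $\theta+g$. Otherwise it is *common* and equals $L\sqrt r\,e_0+L\xi$, where $\xi\in\mathbb R^r\oplus\mathbb Re$ has the law constructed next.

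**Hiding the shift.** Let $\varphi$ be the standard Gaussian density, $s=\Delta/L$ and $b=q/(1-q)\le1/3$. Define
$$f(\xi)=\frac1{1-q}\sum_{k\ge0}(-b)^k\varphi(\xi-ks).$$
Then $\int f=1$ and $(1-q)f(\xi)+qf(\xi-s)=\varphi(\xi)$. Where $\xi\cdot s\le1$, the terms alternate and decrease in size, so $f\ge0$. Since $\|s\|^2\le3/L$,
$$\int_{\xi\cdot s>1}|f|\le2\sum_{k\ge0}3^{-k}\Pr\big[\mathcal N(k\|s\|^2,\|s\|^2)>1\big]=e^{-\Omega(L)} .$$
Let $\xi$ have density proportional to the positive part of $f$. With the two groups pooled, the common examples are within $e^{-\Omega(L)}$ in total variation of a law that does not depend on $\theta$.

**Validity.** Put $w=2\theta/\|\theta\|^2+2e/\sqrt L$. Then $w\cdot\Delta=0$ and $\|w\|^2=O(1/L)$. Except with probability $e^{-\Omega(L)}$:

- hard points have $w\cdot z\in[1,3]$;
- common points have $|w\cdot z|=O(L)$;
- both versions of a point have norm $O(L\sqrt r)$.

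Condition the majority law on these events. Add $O(r^{-1/2})e_0$ to $w$, so that all margins lie in $[1,O(L)]$. Rescaling to the unit ball gives $\|w^\star\|^2=O(Lr)\le D$. Constraints A and B now hold.

**The error.** The sample is within $O(1/n)$ in total variation of an ideal sample in which only the hard minority points $\theta+g$ depend on $\theta$. Given $m$ such points, the posterior of $\theta$ is a spherical Gaussian whose mean satisfies $\mathbb E\|\hat\theta\|^2\le mL^2/r$. Since $\mathbb Em=\alpha qn$, we have $\mathbb E\|\hat\theta\|\le0.01$.

A fresh hard minority point has a spherical Gaussian predictive law, with mean $\hat\theta$ and variance at least $1$. This law is within total variation $\|\hat\theta\|$ of its reflection through the origin. As $x=yz$, every classifier has expected error at least $0.49$ on such points. That error is therefore at least $1/5$ with probability at least $0.36$.

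Returning to the actual tasks changes these quantities by $O(1/n)$. So for some $\theta$, with probability more than $1/4$,
$$R\ge\alpha/6=\Omega\big(D/(qn\log^4n)\big).\qquad∎$$
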